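# Gaussian Damping and the Complexity of Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In independent component analysis (ICA) one observes $X=AS$, where $S\in\mathbb R^n$ has independent coordinates, and must recover $A$. For heavy-tailed sources and unitary $A$, Anderson, Goyal, Nandi and Rademacher proposed Gaussian damping: reweight the data by $e^{-\|x\|^2/R^2}$ and use the fourth cumulant. We determine how far statistical query algorithms can improve on this method when the sources are symmetric and identically distributed.

If $R$ may be complex, they essentially cannot. For every source distribution satisfying a mild regularity condition, the complexity is $D^{-2+o(1)}$, where $D$ is the largest normalized damped fourth cumulant. This holds up to polynomial factors, throughout the subexponential range. Real $R$ loses at most a square for unimodal sources, and this is tight. In general real $R$ can lose exponentially: we give a source whose moments are all exponentially close to Gaussian and for which complex damping takes polynomial time. Symmetrizing that source makes the problem exponentially hard.

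## 1 Introduction

ICA asks for an unknown linear mixing of independent signals to be undone from samples. The problem has no solution when the signals are Gaussian, so every guarantee involves some measure of distance from the Gaussian, usually the fourth cumulant. Heavy-tailed signals have no fourth cumulant.

Anderson, Goyal, Nandi and Rademacher [AGNR15] overcame this difficulty in two steps. They reduce to a unitary mixing matrix ($A^TA=I$), and then they keep each sample $x$ with probability $e^{-\|x\|^2/R^2}$. The surviving samples follow an ICA model $X_R=AS_R$ with light tails. The cost of this *Gaussian damping* is governed by the probability of keeping a sample and by the ratio $|\mathrm{cum}_4(S_{i,R})|/R^4$.

These quantities look like artifacts of one algorithm. If they are tiny for every $R$, one could still try higher cumulants, characteristic functions, tail events, or a contrast function designed for the source. Can any of these succeed where damping fails? We answer this question for each source distribution separately.

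### 1.1 Our results

Throughout, $S_1,\dots,S_n$ are i.i.d. with a symmetric distribution $\mu$, which may depend on $n$, and $A$ is unitary. Lower bounds for this case also apply to any more general ICA problem that contains it.

We use the statistical query (SQ) model [K98, FGRVX17]. A query is a function $f:\mathbb R^n\to[-1,1]$, and the answer is any number within $\tau$ of $\mathbb Ef(X)$. An algorithm that makes $q\ge1$ adaptive queries of tolerance $\tau\le1$ has *cost* $q/\tau^2$.

Let $\mathrm{SQ}_n(\mu)$ be the infimal cost of finding a unit vector $b$ with $\max_i|\langle b,A_i\rangle|\ge1/2$, where the $A_i$ are the columns of $A$. The algorithm must succeed with probability $2/3$ for every unitary $A$. It may know $\mu$ and use unlimited computation.

For $\operatorname{Re}z>0$ define
$$K(z)=\mathbb Ee^{-zS_1^2},\qquad W=KK''-3(K')^2,\qquad D(z)=(\operatorname{Re}z)^2\,|K(z)|^{n-2}\,|W(z)|.$$
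For real $z=1/R^2$, this is the product of the two quantities above:
$$D(1/R^2)=\Pr[\text{a sample is kept}]\cdot|\mathrm{cum}_4(S_{1,R})|/R^4 .$$
Let $D_{\mathbb R}$ be the supremum of $D(z)$ over real $z>0$, and $D_{\mathbb C}$ its supremum over $\operatorname{Re}z>0$. Neither depends on the scale of $\mu$.

For $L\ge1$, we call $\mu$ *$L$-regular* if, after rescaling,
$$\text{its density has total variation at most }L,\qquad \Pr[|S_1|>t]\le t^{-1/L}/n\quad(t\ge1).\tag{1}$$
Any fixed symmetric density of bounded variation with a finite moment of some positive order is $\mathrm{poly}(n)$-regular. The Cauchy density is an example.

**Theorem 1 (Complex damping is optimal for every source).** *For each $\eta\in(0,1)$ there is $c>0$ such that, for all large $n$ and every $L$-regular $\mu$,*
$$\frac{c}{n^4L^2}\,\min\{D_{\mathbb C}^{-2+\eta},\,e^{cn}\}\ \le\ \mathrm{SQ}_n(\mu)\ \le\ O(n^{16})\,D_{\mathbb C}^{-2}.$$

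Here and below, "large $n$" does not depend on $\mu$ or $L$. The upper bound comes from a spectral algorithm that recovers every column. In particular, for $L=\mathrm{poly}(n)$, some SQ algorithm has polynomial cost if and only if $D_{\mathbb C}\ge1/\mathrm{poly}(n)$. We have not optimized the powers of $n$.

With real $z$ the same algorithm costs $O(n^{16})D_{\mathbb R}^{-2}$. For unimodal sources, no SQ algorithm does much better than the square root of this.

**Theorem 2 (Real damping for unimodal sources).** *For each $\eta\in(0,1)$ there is $c>0$ such that, for all large $n$ and every unimodal $L$-regular $\mu$,*
$$\mathrm{SQ}_n(\mu)\ \ge\ \frac{c}{n^{10}L^4}\,\min\{D_{\mathbb R}^{-1+\eta},\,e^{n^c}\}.$$
*The statement is false if $-1+\eta$ is replaced by a constant smaller than $-1$.*

Without unimodality, complex radii are necessary.

**Theorem 3 (Real damping can lose exponentially).** *There are $c,C>0$ such that, for all large $n$ and all $r\in[1/2,1-1/n]$, some $n^{10}$-regular $\mu_r$ has the following properties.*

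1. *$D_{\mathbb R}\le n^{-n}$, and $|\mathbb ES_1^{2a}/(2a-1)!!-1|\le n^{-n}$ for every $a\ge1$.*
2. *$c\,n^{-3}r^n\le D_{\mathbb C}\le Cr^n$.*
3. *The distribution $\bar\mu_r$ of $S_1-S_2$ satisfies $\mathrm{SQ}_n(\bar\mu_r)\ge e^{cn}$.*

Take $r=1-1/n$. Then every moment and every real damping looks Gaussian, yet ICA takes polynomial time. Replacing $X$ by the difference of two samples is harmless under the cumulant hypothesis of [AGNR15], but it makes this instance exponentially hard.

*Idea of the lower bound.* We show that no query distinguishes a random rotation of $S$ from the spherically symmetric distribution with the same law of $\|S\|$. Spherical harmonics reduce this to bounding moment tensors of $S/\|S\|$ conditioned on $\|S\|^2$. The Fourier transform of such a tensor in the variable $\|S\|^2$ is a damped moment tensor with complex $z$. Damping preserves the product structure, so that tensor is determined by the derivatives of $K$.

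*Why the fourth cumulant suffices.* The key identity is
$$(K^{-2})''=-2W/K^4.\tag{2}$$
The function $K^{-2}$ is affine exactly for Gaussian sources. If $W$ is small on a disc, then $K$ is nearly Gaussian there, and Cauchy's estimates control all higher damped moments at once. Theorem 1 is thus a computational form of Maxwell's theorem that only Gaussians are both product and spherically symmetric.

*Previous work related to damping.* Real Gaussian weights are used in [BV08, AGNR15, AGNR17, TV18], and weights with a linear phase in [Y00, GVX14]. These works give algorithms. Our algorithm combines damping with the classical diagonalization of cumulant matrices [CS93]. Its only new ingredient is the quadratic phase.

*Previous work on lower bounds.* Auddy and Yuan [AY23] give a low-degree lower bound of roughly $n^2$ samples for ICA, in the worst case over a class of sources. When a single direction is non-Gaussian, matching many Gaussian moments implies SQ hardness [DKS17, DKRS23], and particular instances are hard under lattice assumptions [BRST21]. Theorem 3 shows that near-matching of moments does not imply hardness when all coordinates are non-Gaussian.

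The closest work in method is that of Joshi, Koubbi, Misiakiewicz and Srebro [JKMS25] on single-index models; see also [LM26]. They bound $q/\tau^2$ by expanding in spherical harmonics conditionally on the norm. For a fixed link function and Gaussian inputs, they show that low-degree harmonics weighted by a function of the norm are optimal. We take this starting point from them, and we use the eccentricity tensors of [TV18]. We know of no earlier characterization of the SQ complexity of ICA source by source.

*Organization.* Section 2 contains preliminaries. Sections 3–5 develop the lower bound, and Section 6 gives the algorithm. Section 7 treats unimodal sources and Section 8 constructs the examples. Section 9 proves the three theorems and shows how to find $z$ when $\mu$ is unknown.

## 2 Preliminaries

The letters $c,C$ denote positive constants. They may depend on a small parameter $\gamma\in(0,1/28]$, but never on $n$, $L$ or $\mu$. Tensor norms are Frobenius norms. A regular $\mu$ is scaled so that (1) holds, except in Section 8.

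Write $z=\sigma+it$ and $K_a(z)=\mathbb E[S_1^{2a}e^{-zS_1^2}]=(-1)^aK^{(a)}(z)$. For $a\ge1$ we have $y^ae^{-y}/a!\le1-e^{-y}$, so
$$|K_a(z)|\le a!\,\sigma^{-a}(1-K(\sigma))\le a!\,\sigma^{-a}(1-|K(z)|).\tag{3}$$
Also $y^2e^{-y}\le4/e^2$ and $ye^{-y}\le1/e$, so
$$\sigma^2|W(z)|\le7/e^2<1.\tag{4}$$

The error function is bounded on the sector $|\arg|\le\pi/4$, so $|\int_0^xe^{-zs^2}ds|\le C|z|^{-1/2}$. For $L$-regular $\mu$, integration by parts then gives
$$|K(z)|\le CL|z|^{-1/2},\qquad\text{and hence}\qquad\int_{\mathbb R}|K(\sigma+it)|^8dt\le CL^2.\tag{5}$$

### 2.1 Results from complex and harmonic analysis

Functions of the form $G(w)=(a+bw)^{-1/2}$ satisfy $GG''=3(G')^2$. Suppose such a $G$ is holomorphic and bounded by $2$ on the disc $|w-z|<\operatorname{Re}z$. Cauchy's estimates show that
$$|K-G|\le E\ \text{ on this disc}\quad\Longrightarrow\quad D(z)\le CE.\tag{6}$$

We also use the two-constants theorem for half-discs [R95]. Let $F$ be holomorphic on the closed unit disc with $|F|\le1$, and suppose $|F|\le d\le1$ on $[-1,1]$. Then
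$$|F(\zeta)|\le d^{\,1-4|\zeta|/\pi}.\tag{7}$$

Let $P_\ell$ be the Gegenbauer polynomials for $\mathbb S^{n-1}$, normalized by $P_\ell(1)=1$. We need three standard facts; see [AH12].

- **(H1)** The kernel $P_\ell(\langle\theta,\theta'\rangle)$ is positive semidefinite. If $f=\sum_\ell f_\ell$ is the expansion of $f$ in spherical harmonics and $A$ is Haar distributed, then $\mathbb E_A[f(A\theta)f(A\theta')]=\sum_\ell\|f_\ell\|_2^2P_\ell(\langle\theta,\theta'\rangle)$.
- **(H2)** $xP_\ell=a_\ell P_{\ell+1}+(1-a_\ell)P_{\ell-1}$, where $a_\ell=\frac{\ell+n-2}{2\ell+n-2}\in[\frac12,1]$.
- **(H3)** $P_\ell(x)=\mathbb E(x+i\sqrt{1-x^2}\,u)^\ell$, where $u$ is a coordinate of a uniform point of $\mathbb S^{n-2}$.

A coordinate of a uniform point of $\mathbb S^{m-1}$ has $2k$-th moment at most $(k/m)^k$. It exceeds $1/2$ in absolute value with probability at most $2e^{-m/8}$.

### 2.2 Results on statistical queries

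For Haar distributed $A$, put
$$\alpha=\sup_{|f|\le1}\big(\operatorname{Var}_A\,\mathbb E_Sf(AS)\big)^{1/2}.$$
The following second moment argument is standard.

**Lemma 4.** *For large $n$, $\mathrm{SQ}_n(\mu)\ge1/(2\alpha^2)$.*

*Proof.* Run the algorithm with the answers $\mathbb E_{A,S}f(AS)$. Its queries and its output are then independent of $A$, so the output is correct with probability at most $2ne^{-n/8}\le1/6$. By Chebyshev's inequality, all these answers are valid for $A$ except with probability $q\alpha^2/\tau^2$. Against the oracle that gives these answers whenever they are valid, we get $2/3\le1/6+q\alpha^2/\tau^2$. ∎

## 3 Random rotations of a measure on the sphere

Let $\Gamma_j=\mathbb E\,g^{\otimes2j}$ for a standard Gaussian $g\in\mathbb R^n$. Let $\Pi$ be the projection of $2j$-tensors onto the orthogonal complement of $\Gamma_j$. For a probability measure $\pi$ on $\mathbb S^{n-1}$, define
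$$e_j(\pi)=\Big\|\Pi\int\theta^{\otimes2j}d\pi\Big\|.$$
The next lemma says that the first few $e_j$ control every bounded query, even when $\pi$ is singular.

**Lemma 5.** *Let $\pi$ be invariant under $\theta\mapsto-\theta$, let $|f|\le1$, and let $k\ge1$. Then*
$$\Big(\operatorname{Var}_A\int f(A\theta)\,d\pi\Big)^{1/2}\le2^k\sum_{j=1}^ke_j(\pi)+(4k/n)^{k/2}.$$

*Proof.* Let $x=\langle\theta,\theta'\rangle$ for independent $\theta,\theta'\sim\pi$, and let $\xi_\ell=\mathbb EP_\ell(x)\ge0$. By (H1) the variance is $\sum_{\ell\ge1}\|f_\ell\|_2^2\xi_\ell\le\sup_{\ell\ge1}\xi_\ell$. By symmetry, $\xi_\ell=0$ for odd $\ell$.

By (H2), $x^{2j}=\sum_\ell c_{j,\ell}P_\ell(x)$ with $c_{j,\ell}\ge0$ and $c_{j,2j}\ge4^{-j}$. The $2j$-th moment tensor of the uniform measure is a multiple of $\Gamma_j$. Its inner product with each $\theta^{\otimes2j}$ equals $c_{j,0}$, and so does its squared norm. Therefore
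$$e_j^2=\mathbb Ex^{2j}-c_{j,0}=\sum_{\ell\ge1}c_{j,\ell}\xi_\ell\ge4^{-j}\xi_{2j}.$$
This handles $\ell\le2k$.

For $\ell>2k$ use (H3). The number raised to the power $\ell$ there has squared modulus at most $\min\{1,x^2+u^2\}$. Hence
$$\xi_\ell\le\mathbb E(x^2+u^2)^k\le2^{k-1}(e_k^2+c_{k,0}+\mathbb Eu^{2k})\le2^ke_k^2+(4k/n)^k.\qquad∎$$

## 4 The fourth cumulant controls the other damped moments

Let $B(z)$ be the closed disc of radius $\gamma\operatorname{Re}z$ about $z$.

**Lemma 6.** *Suppose $\nu:=1-|K(z)|\le1/100$. Then $|K(w)-K(z)|\le2\gamma\nu$ on $B(z)$.*

*Suppose also that $\sigma^2|W|\le\delta$ on $B(z)$. Put $m_a=K_a(z)/K(z)$, $v=m_1$ and $g_a=(2a-1)!!\,v^a$. Then for $a\ge1$,*
$$|m_a-g_a|\le\delta\,a!\,(\gamma\sigma)^{-a},\qquad|g_a|\le a!\,(4\nu/\sigma)^a,\qquad|m_a|\le2\nu\,a!\,\sigma^{-a}.$$

*Proof.* On $B(z)$ we have $|K'|\le K_1(\sigma/2)\le2\nu/\sigma$, by (3) and $K(\sigma/2)\ge|K(z)|$. This proves the first claim. The bounds on $|m_a|$ and $|g_a|$ follow from (3) and $(2a-1)!!\le2^aa!$.

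Let $U(w)=(K(z)/K(w))^2$, so that $U(z)=1$ and $U'(z)=2v$. Since $|K|\ge0.98$ on $B(z)$, identity (2) gives $|U''|\le3\delta/\sigma^2$ there. By Taylor's formula,
$$|U(w)-(1+2v(w-z))|\le\delta\qquad(w\in B(z)).$$
The numbers $U(w)$, $1+2v(w-z)$ and $K(w)/K(z)$ all lie within $1/10$ of $1$. On that disc the principal branch of $x^{-1/2}$ is $1$-Lipschitz. Therefore
$$\big|K(w)/K(z)-(1+2v(w-z))^{-1/2}\big|\le\delta\qquad(w\in B(z)).$$
The $a$-th derivative of this difference at $z$ is $(-1)^a(m_a-g_a)$. Cauchy's estimate finishes the proof. ∎

It is shown in [AGNR15] that an infinite fourth moment forces the damped cumulant to diverge. We need a quantitative statement in the same direction: small damped cumulants force small tails.

**Lemma 7.** *Let $\mu$ be $L$-regular, $n\ge200$, $k\ge1$, $e^{-n}\le d<1$, and let $\sigma_0>0$ satisfy $K(\sigma_0)\ge1-2/n$. Suppose $\sigma^2|W|\le\delta$ on $B(\sigma)$ for every real $\sigma\in[d^{2L},\sigma_0]$. Then*
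$$\Pr[S_1^2>k/\sigma_0]\le CLn\,e^{2k}\big((8/n)^k+\delta\gamma^{-k}\big)+d.$$

*Proof.* For $k/\sigma_0\le y\le d^{-2L}$, apply Lemma 6 at $\sigma=k/y$, where $\nu\le2/n$. It gives
$$y^ke^{-2k}\Pr[y\le S_1^2\le2y]\le K_k(\sigma)\le k!\,\sigma^{-k}\big((8/n)^k+\delta\gamma^{-k}\big),$$
and $k!\,\sigma^{-k}\le y^k$. By (5), $\sigma_0\le CL^2$, so $CLn$ such intervals cover $[k/\sigma_0,d^{-2L}]$. By (1), $\Pr[S_1^2>d^{-2L}]\le d$. ∎

## 5 Conditioning on the norm

In this section $\mu$ is $L$-regular. For use in Section 9, we keep track of the values of $z$ that matter. For a large constant $C$, let
$$\Omega=\{w:\operatorname{Re}w\ge\tfrac12n^{-3},\ |w|\le CL^2\}\ \cup\ \{w:|\operatorname{Im}w|\le\operatorname{Re}w,\ \tfrac12e^{-2Ln}\le\operatorname{Re}w\le1\}.$$
Let $D_\Omega=\sup_{w\in\Omega}D(w)\le D_{\mathbb C}$. For a constant $c_0\le\gamma/128$ chosen below, put
$$d=\max\{D_\Omega,e^{-c_0n}\}=e^{-\lambda}.$$

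**Theorem 8.** $\alpha\le CLn^2d^{\,1-14\gamma}$.

Since $\alpha\le1$, we may assume $1\le\lambda\le c_0n$. We first bound the non-spherical part of the damped moment tensors,
$$H_j(z)=\Pi\,\mathbb E\big[S^{\otimes2j}e^{-z\|S\|^2}\big].$$

**Lemma 9.** *For $1\le j\le n/2-8$ and $\sigma\ge n^{-3}$,*
$$\|H_j(z)\|\le5\sqrt n\,\Big(\frac{6j}{\gamma\sigma}\Big)^jd^{\,1-13\gamma}\,|K(z)|^4.$$

*Proof.* Write $\kappa=|K(z)|=1-\nu$ and $T=\mathbb E[S^{\otimes2j}e^{-z\|S\|^2}]$. An entry of $T$ vanishes unless each index $i$ occurs an even number $2a_i$ of times. In that case it equals $\prod_iK_{a_i}(z)$.

A vector $(a_i)$ corresponds to $(2j)!/\prod_i(2a_i)!\le(2j)^{2j}/\prod_i(a_i!)^2$ entries. The number of vectors with $s$ nonzero coordinates is $\binom ns\binom{j-1}{s-1}\le2^j\binom ns$.

*Case 1: $\kappa^n\le d^4$.* By (3) and the binomial theorem,
$$\|T\|^2\le(2j/\sigma)^{2j}\,2^j\sum_{s\le j}\binom ns\kappa^{2(n-s)}\nu^{2s}\le(3j/\sigma)^{2j}\kappa^{n-j}.$$
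This suffices, because $\kappa^{(n-j)/2}\le\kappa^{n/4+4}\le d\kappa^4$.

*Case 2: $\kappa^n>d^4$.* Now $\nu\le4\lambda/n\le1/100$, and $B(z)\subseteq\Omega$ by (5). The first part of Lemma 6 gives, on $B(z)$,
$$|K(w)|^n\ge\kappa^ne^{-3\gamma\nu n}\ge\kappa^nd^{12\gamma}.$$
As $D(w)\le d$ there, the second part of Lemma 6 applies with $\delta=4d^{1-12\gamma}\kappa^{-n}$.

The entries of $T/K(z)^n$ are $\prod m_{a_i}$, and those of $v^j\Gamma_j$ are $\prod g_{a_i}$, with products over the $s$ nonzero $a_i$. Both $|m_a|$ and $|g_a|$ are at most $4\nu\,a!(\gamma\sigma)^{-a}$. Exchanging one factor at a time gives
$$\Big|\prod m_{a_i}-\prod g_{a_i}\Big|\le s\,\delta\,(4\nu)^{s-1}(\gamma\sigma)^{-j}\prod a_i!.$$
Now use $\Pi\Gamma_j=0$, $s^2\le4^j$ and $\binom ns\le n^s/(s-1)!$ to get
$$\|H_j(z)\|^2\le\kappa^{2n}\delta^2\Big(\frac{2j}{\gamma\sigma}\Big)^{2j}8^j\sum_{s\ge1}\binom ns(4\nu)^{2s-2}\le16\,d^{2-24\gamma}\Big(\frac{6j}{\gamma\sigma}\Big)^{2j}n\,e^{16n\nu^2}.$$
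Finally, $16n\nu^2\le256c_0\lambda\le2\gamma\lambda$ and $\kappa^4\ge4/5$. ∎

*Proof of Theorem 8.* Fix an integer $1\le k\le2\lambda$, so that $k\le n/2-8$. Let $Y=\|S\|^2$, with density $\rho_Y$. Let $\pi_y$ be the law of $S/\|S\|$ given $Y=y$. Minkowski's inequality and Lemma 5 give
$$\alpha\le2^k\sum_{j=1}^k\mathbb E\big[e_j(\pi_Y);\,Y\le n^3\big]+(4k/n)^{k/2}+\Pr[Y>n^3].\tag{8}$$

Consider the tensor-valued function $h_j(y)=\rho_Y(y)\,y^j\,\Pi\int\theta^{\otimes2j}d\pi_y$. The Fourier transform of $e^{-\sigma y}h_j(y)$ is $t\mapsto H_j(\sigma+it)$. For $y\le n^3$ take $\sigma=j/y$. By Cauchy–Schwarz, Plancherel's theorem, Lemma 9 and (5),
$$\begin{aligned}\mathbb E\big[e_j(\pi_Y);\,y\le Y\le2y\big]&\le y^{-j}e^{2j}\int_y^{2y}e^{-\sigma u}\|h_j(u)\|\,du\\&\le y^{-j}e^{2j}\sqrt y\,\Big(\int\|H_j(\sigma+it)\|^2dt\Big)^{1/2}\\&\le CL\sqrt{ny}\,(6e^2/\gamma)^j\,d^{1-13\gamma}.\end{aligned}$$
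Summing over $y=n^3/2,\,n^3/4,\dots$ bounds the $j$-th expectation in (8) by $CLn^2(6e^2/\gamma)^jd^{1-13\gamma}$.

For the last term of (8) take $\sigma_0=1/n$. By (1), $K(\sigma_0)\ge(1-1/n)e^{-1/n}\ge1-2/n$. For $\sigma\in[d^{2L},\sigma_0]$, the disc $B(\sigma)$ lies in $\Omega$, and $|K|\ge1-4/n$ on it by Lemma 6. So Lemma 7 applies with $\delta=Cd$. It bounds $\Pr[Y>n^3]\le n\Pr[S_1^2>kn]$.

Altogether, for a large absolute constant $C_1$,
$$\alpha\le CLn^2\big[(C_1/\gamma)^kd^{1-13\gamma}+(C_1k/n)^{k/2}\big].$$
Choose $\beta=\gamma/\ln(C_1/\gamma)$ and $k=\lceil\beta\lambda\rceil$. Then $(C_1/\gamma)^k\le Cd^{-\gamma}$. Choose $c_0$ so small that $2C_1c_0\le e^{-2/\beta}$. Then $(C_1k/n)^{k/2}\le e^{-k/\beta}\le d$. ∎

## 6 Gaussian damping with a complex radius

Rejection sampling is meaningless for complex $z$, but weighted moments can still be estimated. We view a symmetric $4$-tensor as a self-adjoint operator on symmetric matrices.

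> **Algorithm 1: ICA via complex damping**
>
> **Input:** A finite set $\mathcal Z$ in the right half-plane, a bound $0<\Delta\le\max_{z\in\mathcal Z}D(z)$, and $\epsilon\in(0,1)$.
>
> **Output:** Estimates of the columns of $A$.
>
> 1. For each $z\in\mathcal Z$, estimate the real and imaginary parts of $\mathbb E[\sigma^2e^{-z\|X\|^2}X^{\otimes4}]$ by symmetric tensors, to entrywise accuracy $\tau=c\epsilon\Delta/n^6$.
> 2. For each of the $2|\mathcal Z|$ estimates $\hat T$, let $2\hat b$ be its median eigenvalue. Put $\hat Q(M)=\hat T(M)-\hat b\,(2M+\operatorname{tr}(M)I)$.
> 3. Take the $\hat Q$ of largest operator norm. Return the unit eigenvectors of $\hat Q(M)$, where $M$ is a standard Gaussian in the space of symmetric matrices.

**Theorem 10 (Correctness of Algorithm 1).** *Let $n\ge4$ and let $\mu$ be any symmetric distribution. With probability at least $0.9$, Algorithm 1 recovers each column of $A$ within $\epsilon$, up to signs and order. Its cost is $O(n^{16}|\mathcal Z|/(\epsilon\Delta)^2)$.*

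*Proof.* There are at most $2n^4|\mathcal Z|$ queries, and each is bounded by $4/e^2$. Since $\|X\|=\|S\|$, each tensor being estimated acts as
$$T(M)=a\sum_i(A_i^TMA_i)\,A_iA_i^T+b\,(2M+\operatorname{tr}(M)I).$$
Here $(a,b)$ is the real or imaginary part of $\sigma^2K^{n-2}\cdot(W,K_1^2)$. Write the first term as $a\mathcal P(M)$, where $\mathcal P$ is an orthogonal projection.

The eigenvalue $2b$ has multiplicity at least $n(n-1)/2$, which is more than half the dimension. As $\|\hat T-T\|_{\rm op}\le n^2\tau$, Weyl's inequality gives $|2\hat b-2b|\le n^2\tau$. Hence $\|\hat Q-a\mathcal P\|_{\rm op}\le n^3\tau$. The operator chosen in step 3 therefore has $|a|\ge\Delta/\sqrt2-2n^3\tau\ge\Delta/2$.

The numbers $A_i^TMA_i$ are independent standard Gaussians. With probability at least $0.9$, they are $1/(10n^2)$-separated and $\|M\|\le5n$. By the Davis–Kahan theorem, the eigenvectors of $\hat Q(M)$ are then within $Cn^6\tau/\Delta\le\epsilon$ of the $\pm A_i$. ∎

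By Hoeffding's inequality, $O(\tau^{-2}\log(n|\mathcal Z|))$ samples suffice for step 1. The running time is then polynomial in $n$, $|\mathcal Z|$, $1/\epsilon$ and $1/\Delta$.

## 7 Real damping of unimodal distributions

Unimodality prevents $|K|$ from returning close to $1$ at high frequencies.

**Lemma 11.** *If $\mu$ is symmetric and unimodal, then $1-|K(z)|\ge c\,(1-K(|z|))^2$.*

*Proof.* By Khinchine's theorem, $S_1$ has the law of $VU$, where $U$ is uniform on $[-1,1]$ and independent of $V$. So $K(z)=\mathbb EF(zV^2)$, where $F(w)=\int_0^1e^{-wx^2}dx$.

On $\operatorname{Re}w\ge0$ we have $|F(w)|<1$ for $w\ne0$, and $F\to0$ at infinity. Near $0$, $\log F(w)=-w/3+2w^2/45+O(|w|^3)$. These facts give $1-|F(w)|\ge c\min\{1,|w|\}^2$. Now apply Jensen's inequality and $\min\{1,|z|V^2\}\ge1-e^{-|z|V^2U^2}$. ∎

**Theorem 12.** *If $\mu$ is unimodal and $L$-regular and $n$ is large, then*
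$$D_{\mathbb C}\le CLn^3\max\{D_{\mathbb R}^{1/2-5\gamma},\,e^{-n^\gamma}\}.$$

*Proof.* Let $d=\max\{D_{\mathbb R},e^{-n}\}$, and define $\sigma_0$ by $K(\sigma_0)=1-2/n$. Since $1-K$ is concave, $K\ge1-4/n$ on $(0,2\sigma_0]$, and so $\sigma^2|W(\sigma)|\le Cd$ there. For $\sigma\le\sigma_0$, apply (4) and (7) on the disc of radius $\sigma/2$ about $\sigma$. This gives
$$\sigma^2|W|\le\delta:=Cd^{1-3\gamma}\quad\text{on }B(\sigma).$$
So Lemma 7 applies, and Lemma 6 applies at $\sigma_0$. Let $v\in(0,4/(n\sigma_0)]$ be as in Lemma 6. Put
$$\Lambda=n^{1/2+\gamma},\qquad k=\Big\lceil\frac{\ln(1/d)}{\ln n}\Big\rceil,\qquad G(w)=K(\sigma_0)\big(1+2v(w-\sigma_0)\big)^{-1/2}.$$
Let $E$ be the supremum of $|K-G|$ on the half-disc $\operatorname{Re}w\ge0$, $|w|\le2\Lambda\sigma_0$.

We first bound $E$. For $w$ in the half-disc, $M=3\Lambda\sigma_0$ and $y\ge0$,
$$\Big|e^{-wy}-e^{-\sigma_0y}\sum_{a<k}\frac{((\sigma_0-w)y)^a}{a!}\Big|\le e^k\,e^{-\sigma_0y}\frac{(My)^k}{k!}+\mathbf 1[y>k/\sigma_0].$$
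For $y\le k/\sigma_0$ this is Taylor's formula. For larger $y$ it holds because $(My)^a/a!$ increases for $a\le k$.

Take expectations with $y=S_1^2$, and compare with $G(w)=K(\sigma_0)\sum_a(\sigma_0-w)^ag_a/a!$. Lemma 6 gives
$$M^a|g_a|/a!\le(24\Lambda/n)^a,\qquad M^a|m_a-g_a|/a!\le\delta(3\Lambda/\gamma)^a.$$
Together with Lemma 7, and using $C\le n^\gamma$ for large $n$, this yields
$$E\le CLn\big[(C\Lambda/n)^k+\delta(C\Lambda)^k\big]\le CLn^2d^{1/2-5\gamma}.$$

If $E>1/(2n)$, then $D_{\mathbb C}\le1\le2nE$ and we are done. Otherwise, evaluating at $w=0$, where $K=1$, gives $v\sigma_0\ge3/(2n)-O(n^{-2})\ge1/n$. Evaluating at $w=\Lambda\sigma_0$ then gives $K(\Lambda\sigma_0)\le1-\Lambda/(2n)$.

For $|z|\ge\Lambda\sigma_0$, Lemma 11 and (4) now give $D(z)\le(1-c\Lambda^2/n^2)^{n-2}\le e^{-cn^{2\gamma}}$. For $|z|\le\Lambda\sigma_0$, (6) gives $D(z)\le CE$. ∎

## 8 A source that only complex damping detects

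We modulate the standard Gaussian density $\varphi$ by a rapidly oscillating periodic function of $x^2$, except very near the origin. Real weights average the oscillation away. A weight with the matching phase picks out the modulated part, which is non-Gaussian because of its hole at the origin.

Let $\omega=n^6$ and $\chi(x)=e^{-1/(2n^2x^2)}$. Let $p_r(\theta)=\sum_{m\in\mathbb Z}r^{|m|}e^{im\theta}$ be the Poisson kernel. Define $\mu_r$ by the density
$$\rho(x)=Z^{-1}\varphi(x)\big[1-\chi(x)+\chi(x)\,p_r(\omega x^2)\big],$$
where $Z$ normalizes. The identity $\int_{\mathbb R}e^{-ax^2-b/x^2}dx=\sqrt{\pi/a}\,e^{-2\sqrt{ab}}$ gives, for $\operatorname{Re}z>-1/2$,
$$ZK(z)=G(z)+\sum_{m\ne0}r^{|m|}J(z-im\omega),\tag{9}$$
where
$$G(z)=(1+2z)^{-1/2},\qquad J(z)=\int\varphi\chi\,e^{-zx^2}dx=G(z)\,e^{-\sqrt{1+2z}/n}.$$

The last formula continues $J$ to $\mathbb C\setminus(-\infty,-1/2]$. If $m\ne0$ and $|w|\le\omega/2$, then $1+2(w-im\omega)$ has modulus at least $|m|\omega$ and argument in $[-3\pi/4,3\pi/4]$. Its square root thus has real part at least $\sqrt{|m|\omega}/3$. By Cauchy's estimate,
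$$|J^{(a)}(w-im\omega)|\le a!\,(4/\omega)^ae^{-n^2\sqrt{|m|}/3}\qquad(|w|\le\omega/4).\tag{10}$$
For $a=0$ this holds for all $|w|\le\omega/2$. In particular $Z=1+O(e^{-n^2/3})$.

Since $0<p_r\le2n$ and $|p_r'|\le2n^2$, we have $\rho\le\min\{n,3n\varphi\}$, and $\rho$ has total variation $O(n^8)$. Convolution with $\rho$ does not increase total variation. After dividing the sources by $n$, both $\mu_r$ and $\bar\mu_r$ therefore satisfy (1) with $L=n^{10}$.

**Lemma 13.** *Parts 1 and 2 of Theorem 3 hold.*

*Proof.* Differentiate (9) $a$ times at $0$. Then (10) and $a!\le(2a-1)!!$ give the claim about moments.

By (9) and (10), $|K-G|\le Ce^{-n^2/3}$ when $\operatorname{Re}w\ge0$ and $|w|\le\omega/2$. By (6),
$$D(z)\le Ce^{-n^2/3}\qquad(|z|\le\omega/4).\tag{11}$$
For real $\sigma>\omega/4$ we have $K(\sigma)\le n\sqrt{\pi/\sigma}\le4n^{-2}$. With (4) and (11), this gives $D_{\mathbb R}\le n^{-n}$.

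For $\operatorname{Re}w\ge0$ we have $|J(w)|\le e^{-\sqrt{|\operatorname{Im}w|}/n}$. Let $|z|>\omega/4$ and $\operatorname{Re}z>0$. In (9), the term with $m\omega$ nearest to $\operatorname{Im}z$ contributes at most $r$. The other terms, including $G$, contribute $O(n^{-3})$. So $|K(z)|\le r+O(n^{-3})$. With (4) and (11), this gives $D_{\mathbb C}\le Cr^n$.

For the lower bound, (9) and (10) show that, uniformly for $|s|\le1/4$,
$$K(i\omega+s)=rJ(s)+O(n^{-3})=r\big(G(s)-1/n+O(n^{-2})\big).$$
By Cauchy's estimate we may differentiate this expansion twice at $s=1/n$. At $z=1/n+i\omega$ we find
$$W(z)=-r^2G''(1/n)/n+O(n^{-2})=-3r^2/n+O(n^{-2}),\qquad|K(z)|=r(1-O(1/n)).$$
Thus $D(z)\ge cn^{-3}r^n$. ∎

### 8.1 Symmetrization

**Lemma 14.** *For large $n$, the distribution $\bar\mu_r$ has $D_{\mathbb C}\le2^{-n}$.*

*Proof.* Let $\bar K(z)=\mathbb Ee^{-z(S_1-S_2)^2}$, and let $\hat\rho$ be the characteristic function of $\mu_r$. Then
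$$\bar K(z)=(4\pi z)^{-1/2}\int e^{-u^2/(4z)}|\hat\rho(u)|^2du.$$
By Plancherel's theorem, $|\bar K(z)|\le\sqrt{\pi/|z|}\int\rho^2\le n\sqrt{\pi/|z|}$. For $|z|\ge n^{5/2}$ this is at most $2n^{-1/4}$, and (4) gives the claim.

Now let $|z|\le2n^{5/2}$, $\operatorname{Re}z\ge0$ and $m\ne0$. Expand $e^{2zxy}$ in powers of $x$ and use (10):
$$\Big|\int\varphi(x)\chi(x)e^{im\omega x^2}e^{-z(x-y)^2}dx\Big|\le\sum_a\frac{|2zy|^{2a}}{(2a)!}|J^{(a)}(z-im\omega)|\le e^{16|z|^2y^2/\omega}\,e^{-n^2\sqrt{|m|}/3}.$$
Here $16|z|^2/\omega\le1/4$. Since $\rho\le3n\varphi$, it follows that
$$Z^2\bar K(z)-(1+4z)^{-1/2}=\iint e^{-z(x-y)^2}(Z\rho-\varphi)(x)\,(Z\rho+\varphi)(y)\,dx\,dy=O(ne^{-n^2/3}).$$
So (6) gives the claim for $|z|\le n^{5/2}$. ∎

## 9 Putting things together

*Proof of Theorem 1.* For the lower bound, combine Lemma 4 and Theorem 8, with $\gamma=\eta/28$ and $D_\Omega\le D_{\mathbb C}$. For the upper bound, run Algorithm 1 with $\epsilon=1/2$ and a single $z$ satisfying $D(z)\ge D_{\mathbb C}/2$. ∎

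*Proof of Theorem 2.* Take $\gamma=\eta/28$. Apply Theorem 1 with $\gamma$ in place of $\eta$, and substitute Theorem 12. The bound follows because $(1/2-5\gamma)(2-\gamma)\ge1-\eta$.

For sharpness, fix $m\ge2$. Add to $\varphi$ a smooth even function supported in $1\le|x|\le2$ that is orthogonal to $1,x^2,\dots,x^{2m-2}$ but not to $x^{2m}$. If it is small enough in $C^1$, the result is a unimodal density, and it is $n$-regular for large $n$.

Near $0$ we have $K(z)=(1+2z)^{-1/2}+az^m+O(|z|^{m+1})$ with $a\ne0$. Hence $W(z)=m(m-1)az^{m-2}+O(|z|^{m-1})$. With constants depending on $m$, this gives $D_{\mathbb R}=O(n^{-m})$ and $D(1/n+i/\sqrt n)\ge cn^{-1-m/2}$. By Theorem 1, $\mathrm{SQ}_n(\mu)=O(n^{m+18})$. Taking $m$ large rules out every exponent below $-1$. ∎

*Proof of Theorem 3.* Parts 1 and 2 are Lemma 13. Part 3 follows from Lemma 14, the $n^{10}$-regularity of $\bar\mu_r$, and Theorem 1. ∎

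The lower bound also tells the algorithm where to look for $z$, so knowledge of $\mu$ is unnecessary.

**Corollary 15.** *For each $\eta\in(0,1)$ there are $c,C>0$ and a single algorithm with the following guarantee for large $n$. Its inputs are $L$, $\epsilon$ and $\Delta\ge CLn^{10}e^{-cn}$. For every $\mu$ satisfying (1) and $D_{\mathbb C}\ge\Delta$, it recovers the columns of $A$ as in Theorem 10, at cost $(nL)^C\epsilon^{-2}\Delta^{-2-\eta}$.*

*Proof.* Lemma 4 and Theorems 8 and 10 give
$$D_{\mathbb C}\le Cn^8\alpha\le CLn^{10}\max\{D_\Omega,e^{-c_0n}\}^{1-14\gamma}.$$
By the assumption on $\Delta$, the maximum equals $D_\Omega$. So $D_\Omega\ge hD_{\mathbb C}$, where $h=\Delta^{28\gamma}/(CLn^{10})^2$.

Cauchy's estimate for $K^{n-2}W$ shows that $D(w)$ has local Lipschitz constant at most $CD_{\mathbb C}/\operatorname{Re}w$. Let $\mathcal Z$ be a net of $\Omega$ with mesh $ch\operatorname{Re}w$ near $w$. It can be chosen with $\mathrm{poly}(n,L)h^{-2}$ points, and one of them has $D(z)\ge h\Delta/2$. Run Algorithm 1 with this net and this bound, and take $\gamma=\eta/112$. ∎
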